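# Rotation-Free Routing of Unassigned Agents Around Fixed Paths Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Multi-Agent Path Finding with unassigned agents, the targetless agents can be routed by min-cost flow once the timed paths of the assigned agents are fixed. The resulting plan may rotate agents around a fully occupied cycle, and such a plan deadlocks under an action dependency graph. This article proves that the routing subproblem becomes NP-complete when rotations are forbidden. Hardness holds for one assigned agent that follows a prescribed walk, which is not a shortest path, on a subdivision of one fixed graph. It also holds for one time step on an obstacle-free grid with one empty cell and many assigned agents, all on shortest paths. On planar graphs of maximum degree three, the least unassigned-agent movement in a rotation-free plan is NP-hard to approximate within $|V|^{1-\varepsilon}$. Finally, we classify the problem under every combination of constant bounds on the horizon and on the numbers of assigned agents, unassigned agents, and empty vertices.

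## I. Introduction

Idle robots often have to make way for working ones. Multi-Agent Path Finding with unassigned agents (MAPF-UA) [1] models this by giving targets to only some agents. Jin et al. [2] showed that the problem splits asymmetrically. Choosing optimal paths for the assigned agents is NP-hard, but routing the others around fixed paths is a min-cost flow problem [2, Prop. 1(b)]. Their algorithm, flow-oracle conflict-based search (FOCBS), calls this flow computation as an oracle and branches on a minimum cut when it fails. They execute its plans on robots through an action dependency graph (ADG) [3].

Planner and executor differ on one point. The flow model allows a *rotation*, in which agents advance together around a full cycle, also called a cycle conflict [4]. An ADG cannot execute a rotation, because each participant waits for the next. When all agents are interchangeable, as in the flow model of Yu and LaValle [5], a rotation can be replaced by waiting. That replacement fails when an assigned agent takes part. It is therefore natural to ask for an improved oracle that returns only rotation-free plans. We show that no exact polynomial-time oracle of this kind exists unless P = NP.

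Other limits of flow methods are known. Time-optimal MAPF with two teams is NP-hard on general graphs [6], grids [7], and trees [8]. With one team, Ma [9] proved that sum-of-costs minimization is NP-hard when agents stay at their goals. Papadimitriou et al. [10] proved NP-hardness of moving one robot among movable obstacles in the fewest sequential moves. These problems optimize the routes of agents that have targets.

A second line of work concerns execution. Scheduling robots along given paths is NP-complete [11], [12], and finding paths that are safe under every schedule is NP-hard [13]. There, agents are individually labeled and their timing is not prescribed.

In our problem, every agent with a target has a prescribed position at every time. The remaining agents are interchangeable and may stop anywhere, and allowing rotations makes the problem polynomial. We know of no earlier hardness result in this setting.

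This article proves three results.

1. Rotation-free routing is NP-complete for one assigned agent with a prescribed timed walk, on subdivisions of a fixed graph. It is NP-hard even to distinguish zero rotations from $|V|^{1-\varepsilon}$ unavoidable rotations (Theorem 1).
2. With many assigned agents, it is NP-complete for one time step on an obstacle-free grid with one empty cell (Theorem 2). Its movement cost is hard to approximate on planar graphs of maximum degree three (Corollary 1).
3. For four natural parameters, every combination of constant bounds not covered by these two theorems gives a polynomial-time problem (Theorem 3).

Section II defines the problem. Sections III and IV give the reductions, Section V gives the classification, and Section VI concludes.

## II. Problem Formulation

**Definition 1 (Completion [2]).** Let $G=(V,E)$ be an undirected graph with $n$ assigned and $m$ unassigned agents on distinct vertices. In *step* $t$, from time $t$ to time $t+1$, each agent waits or moves to a neighbor. Two agents may not share a vertex or swap along an edge. We are given conflict-free *A-paths*, which list the position of every assigned agent at times $0,\dots,T$. A *completion* gives paths to the unassigned agents so that no conflict occurs. Its cost, SMU, is the total number of their moves.

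An empty vertex is a *hole*, and $b=|V|-n-m$ is the number of holes. The moves in one step form vertex-disjoint directed paths and cycles. We call the paths *chains* and the cycles *rotations*. Every chain ends at a vertex that was a hole before the step.

**Definition 2 (Rotation-free completion, RFC).** Given $G$, the starts, and the A-paths, decide whether some completion contains no rotation.

A completion is a polynomial-size certificate, so RFC is in NP.

**Remark 1 (Executability).** An ADG [3] orders the moves of each agent. It also lets an agent enter a vertex only after earlier occupants have left. No dependency points backward in planned time, so any dependency cycle lies within one step, where it is a rotation. Conversely, every rotation gives a dependency cycle. Thus RFC asks whether some completion has an acyclic ADG.

**Remark 2 (The flow oracle can prefer rotations).** Fill the grid $\{0,\dots,4\}\times\{0,1\}$ except for $(4,1)$. Let the only assigned agent move from $(0,0)$ to $(0,1)$, with $T=1$. Rotating the leftmost square has SMU 3. The best rotation-free completion has SMU 4, because the chain must reach $(4,1)$. Every min-cost completion therefore deadlocks under an ADG, although an executable completion exists.

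## III. Single-Agent Reduction

We reduce from positive 1-in-3 SAT, which is NP-complete [14]. A formula $\Phi$ has $K$ variables and $M$ clauses, each containing three distinct unnegated variables. It is *satisfiable* if some assignment makes exactly one variable true in each clause. An integer $R\ge1$ specifies how many times we check $\Phi$.

The graph consists of lanes that act as conveyor belts, with holes riding on them. At a *station*, the assigned agent takes one step against its belt. The displaced agent moves sideways into a data lane, and the vacated vertex is refilled from a data lane. This transfers a hole from the first lane to the second. Using the same lane twice creates a rotation. A station attached to two lanes therefore flips a bit in every rotation-free plan, whereas a flow may choose its output bit freely.

Following holes instead of agents is a standard device [10]. Streams of moving agents appear in the reductions of Eiben et al. [15], where targets drive them. Here the streams consist of targetless agents, and the single A-path drives them all.

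### A. Call Program

There are seven *data lanes*, named $*,X_0,X_1,Y_0,Y_1,Z_0,Z_1$. There are thirteen stations in three layers. Each station $s$ has an input set $I_s$ and an output set $J_s$ of data lanes. We write sets without braces.

| Layer | $I_s$ | $J_s$ |
|---|---|---|
| 1 | $*$ | $X_0Y_1$, $Y_0X_1$, $Y_0Z_1$, or $Z_0X_1$ |
| 2 | $X_0X_1$, $Y_0Y_1$, or $Z_0Z_1$ | equal to $I_s$ |
| 3 | $X_0X_1$, $Y_0Y_1$, $X_0Y_1$, $Y_0X_1$, $Z_0$, or $Z_1$ | $*$ |

Write $\ell[W]$ for the station of layer $\ell$ with the listed set $W$.

Divide time into $RM+1$ *rows*, each consisting of $K$ *slots* of 120 steps. The first $RM$ rows are assigned the $M$ clauses in cyclic order. Slot $k$ of such a row is *marked* if variable $k$ occurs in the row's clause. Each slot makes the following *calls* to stations, in order.

1. In rows $1,\dots,RM$, an unmarked slot calls
$$1[X_0Y_1],\ 1[Y_0X_1],\ 2[X_0X_1],\ 2[Y_0Y_1],$$
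and a marked slot calls
$$1[X_0Y_1],\ 1[Y_0Z_1],\ 1[Z_0X_1],\ 2[X_0X_1],\ 2[Y_0Y_1],\ 2[Z_0Z_1].$$
2. A slot in row 1 calls $3[X_0X_1]$. A slot in rows $2,\dots,RM$ calls $3[X_0Y_1]$ and $3[Y_0X_1]$. A slot in row $RM+1$ calls $3[Y_0Y_1]$.
3. The last slot of each of the rows $1,\dots,RM$ calls $3[Z_1],3[Z_0],3[Z_0]$.

Each layer receives exactly $RM(2K+3)$ calls. A call lasts five steps, and the calls of a slot run consecutively from its beginning. The third step of a call $c$ is its *key step* $t(c)$. A slot has at most eleven calls, so the difference between key steps that are $d$ slots apart is within 50 of $120d$.

For $\ell\in\{1,2\}$ and a data lane $i$, set
$$
L_{\ell,i}=\begin{cases}120K+60&\text{if }\ell=2\text{ and }i\in\{Y_0,Y_1,Z_0,Z_1\},\\ 60&\text{otherwise.}\end{cases}
$$

A *routing* partitions the calls into triples $(c_1,c_2,c_3)$, with $c_\ell$ in layer $\ell$. It gives each triple two data lanes $i_1,i_2$ such that
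$$
i_\ell\in J_{c_\ell}\cap I_{c_{\ell+1}},\qquad 0<t(c_{\ell+1})-t(c_\ell)<L_{\ell,i_\ell}\qquad(\ell=1,2).\tag{1}
$$
Here a call inherits the sets of its station. A triple is *straight* if $i_1=i_2$. A routing is *orderly* if, for each $\ell$, triples with the same $i_\ell$ have their calls $c_\ell$ in the same time order as their calls $c_{\ell+1}$.

### B. Graph Construction

Let $D=120K(RM+1)+2$, so the program ends at time $D-2$. Set $F=(2^{22}-1)D$ and $T=D+F-1$.

A *lane* is a path with a designated forward direction, although all edges are undirected. We write $x^+$ and $x^-$ for the successor and predecessor of $x$ on its lane. There are 21 disjoint lanes. Each begins with $D$ vertices and continues as follows.

- The *hub lane* continues with $h$ and a last vertex $h^+$.
- The lane of station $s$ continues with $v_s$, $w_s=v_s^+$, and a last vertex $w_s^+$.
- Data lane $i$ continues from a *port* $p_{1,i}$ through ports $p_{2,i}$ and $p_{3,i}$ to a last vertex $p_{3,i}^+$. The stretch from $p_{\ell,i}$ to $p_{\ell+1,i}$ has $L_{\ell,i}$ edges.

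For every station $s$ of layer $\ell$, add the *chords*
$$
hv_s,\qquad hw_s,\qquad v_sp_{\ell,i}\ \ (i\in I_s),\qquad w_sp_{\ell,j}\ \ (j\in J_s).
$$

Add a *corridor* $f_0,\dots,f_{F-1}$ with *outlets* $o_i=f_{(2^i-1)D}$ for $0\le i\le21$. Join $o_0=f_0$ to $h^+$. Number the lanes $1,\dots,21$, and join $o_i$ to the first vertex of the $i$th lane. Finally, attach a *dump*, which is a dead-end path of $T$ vertices, to $f_0$ and to the last vertex of each lane.

**A-path.** The assigned agent starts at $h$. During a call to $s$, it walks
$$h,\ v_s,\ w_s,\ v_s,\ w_s,\ h,$$
so its key step is $w_s\to v_s$. In all other steps of the program, it waits at $h$. It is at $h^+$ at time $D-1$ and at $f_k$ at time $D+k$.

**Starts.** The dumps and the following vertices are initially empty.

- For each step $t$ that the assigned agent ends at $x$, where $x$ is $h$ or some $v_s$, the vertex $t+1$ places before $x$ is a *helper hole for $x$*.
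- For each layer-1 call $c$, the vertex $t(c)+1$ places before $p_{1,*}$ is a *data hole*.

Every other vertex except $h$ holds an unassigned agent.

Only the lengths of paths depend on $\Phi$ and $R$. Hence $G$ is a subdivision of a fixed graph, and $|V|\le CKMR$ for an absolute constant $C$.

### C. Theoretical Analysis

**Lemma 1 (Formula encoding).**
(a) An orderly routing always exists. If $\Phi$ is satisfiable, one exists with no straight triple.
(b) If $\Phi$ is unsatisfiable, every routing has at least $R$ straight triples.

*Proof.* Call a triple an X-, Y-, or Z-triple according to the station of $c_2$. Its *slot* is that of $c_2$, and its *bit* is the subscript of $i_2$. The upper bounds in (1) say exactly the following. The call $c_1$ lies in the triple's slot. The call $c_3$ lies in that slot for an X-triple, and at most $K$ slots later for the others.

We prove (b) first. The layer-1 calls of a slot must supply its layer-2 calls, so they use lanes with different letters. In an unmarked slot, the only choices are $(X_0,Y_0)$ and $(Y_1,X_1)$. In a marked slot, they are $(X_0,Y_0,Z_0)$ and $(Y_1,Z_1,X_1)$. All lanes $i_1$ in a slot thus have the same subscript. If the slot has no straight triple, all its triples have the same bit.

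Declare an X-triple *due* in its own slot, and a Y-triple due $K$ slots later. No triple ends after its due slot. The calls that can end X- and Y-triples are those in item 2, and their number in each slot equals the number of triples due there. By induction on slots, every such triple ends in its due slot.

Consequently, in rows $2,\dots,RM$, the X-triple of slot $k$ and the Y-triple of slot $k$ of the preceding row use the calls $3[X_0Y_1]$ and $3[Y_0X_1]$, one each. Their bits are therefore equal. By induction on rows, the calls in item 3 end the three Z-triples of their own row. Exactly one of those triples has bit 1.

Split the first $RM$ rows into $R$ consecutive blocks of $M$ rows. In a block with no straight triple, slot $k$ has the same bit in every row, and these bits satisfy every clause. This proves (b).

For (a), let $(x_k)$ satisfy $\Phi$. In slot $k$, give every $i_1$ the subscript $1-x_k$ and every $i_2$ the subscript $x_k$. End X- and Y-triples when due. End Z-triples at the end of their row, taking the two with bit 0 in time order. This routing is orderly and has no straight triple.

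For arbitrary $\Phi$, use subscript 0 everywhere, except that the first Z-triple of each row takes $i_2=Z_1$. End the triples by the same rule. ∎

**Lemma 2 (Forced inflow).** In every completion, in every step $t<D$, an agent moves from each outlet $o_i$ with $i\ge1$ to the first vertex of its lane.

*Proof.* Let $S_t$ be the whole corridor for $t<D$, and let $S_t=\{f_k:k>t-D\}$ otherwise. Then $S_T$ is empty. For each of the $F$ agents initially in the corridor, consider the first step $t$ after which it lies outside $S_{t+1}$.

The agent leaves the corridor in that step, since otherwise it would collide or swap with the assigned agent. It leaves from an outlet $o_i\in S_t$, which requires $t<2^iD$. Distinct agents use distinct pairs $(i,t)$. There are exactly $\sum_{i=0}^{21}2^iD=F$ such pairs, so every pair is used. ∎

A lane vertex is *inner* if it is not last on its lane. An action from an inner vertex $z$ is *regular* if it is the move to $z^+$. In particular, waiting is not regular. Define a digraph $\Gamma$ on the lane vertices with arcs
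$$
y\to z^+\quad\text{whenever $z$ is inner, $y$ equals or is adjacent to $z$, and $y\ne z^+$.}\tag{2}
$$
This arc represents the irregular action from $z$ to $y$. It is the usual alternating-path construction for comparing two matchings, here the actual and the regular actions.

Choose a real function $\rho$ that increases strictly along each lane, with $\rho(h)=0$, $\rho(h^+)=12$, and, in layer $\ell$,
$$
\rho(v_s)=\rho(p_{\ell,i})=3\ell,\qquad \rho(w_s)=3\ell+1,\qquad \rho(w_s^+)=\rho(p_{\ell,i}^+)=3\ell+2.
$$
Each of the four kinds of chord $yz$ satisfies $\rho(y)<\rho(z^+)$ and $\rho(z)<\rho(y^+)$. Thus $\rho$ increases along every arc, and $\Gamma$ is acyclic. Last vertices have no outgoing arcs.

**Lemma 3 (Hole tracks).** Fix a completion. Each helper or data hole has a *track*, a directed path in $\Gamma$ that starts at that hole and whose arcs are stamped with steps, such that:

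(a) The stamps along a track form consecutive runs $0,1,2,\dots$. The first arc of each run has the form $x\to x^+$.

(b) If $y\to z^+$ is any other arc of run $t$, then an agent goes from $z$ to $y$ in step $t$.

(c) Suppose $z$ is inner, $t<D$, and nobody moves from $z$ to $z^+$ in step $t$. Then some track enters $z^+$ with stamp $t$. If an agent goes from $z$ to $y$ in that step, the entering arc is $y\to z^+$.

*Proof.* We extend the tracks for $t=0,\dots,D-1$. Initially all tracks are *live*. We maintain that the ends of the live tracks are exactly the empty inner vertices.

In step $t$, append $x\to x^+$ to each live track ending at $x$. Then repeat the following rule: if an agent goes from an inner vertex $z$ to the track's current end $y$, append $y\to z^+$. This is an arc of $\Gamma$. Indeed, $y^-$ is empty or its agent went to the preceding vertex of the track, so $z\ne y^-$. The process stops because $\Gamma$ is acyclic. Stamp all these arcs with $t$, and keep the track live only if its end is inner and empty at time $t+1$. This gives (a) and (b).

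We prove (c) by induction on $\rho(z^+)$. If $z$ is empty at time $t$, it is the end of a live track, and the claim holds. Otherwise its agent goes to some $y\ne z^+$. By Lemma 2, $y$ is not an outlet, which would cause a swap, and is not first on a lane, which would cause a collision. Thus $y$ is a lane vertex with a predecessor $y^-\ne z$, and nobody moves from $y^-$ to $y$. Since $\rho(y)<\rho(z^+)$, some track enters $y$ with stamp $t$. The rule extends it to $z^+$.

Finally, let $y$ be inner and empty at time $t+1$. By Lemma 2, it is not first on its lane. By (c), a track enters $y$ with stamp $t$, and the rule stops there. The invariant is preserved. ∎

**Lemma 4 (From completions to routings).** Every completion determines a routing in which each straight triple causes a rotation in step $t(c_2)$.

*Proof.* *Helper tracks.* Let $x$ be $h$ or some $v_s$. No chord meets the lane before $x$. By (2), only the tracks of helper holes for $x$ can visit $x$ or an earlier vertex of its lane.

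Each step that the assigned agent ends at $x$ is irregular and starts at $h$ or at some $w_{s'}$. By Lemma 3(c), in that step a track goes from $x$ to the last vertex $h^+$ or $w_{s'}^+$. There are as many such steps as helper holes for $x$, and a track leaves $x$ at most once. Hence every helper track follows its lane to $x$, jumps to a last vertex, and ends. No helper track visits any $w_s$.

*Data tracks.* In the key step of a call to $s$, nobody moves from $v_s$ to $w_s$, since that would be a swap. By Lemma 3(c), a track enters $w_s$ in that step, and it must be a data track.

All vertices $w_s$ in one layer have the same $\rho$-value, so a track visits at most one of them. The number of data tracks equals the number of calls per layer. Each data track therefore serves exactly one call in each layer, in layer order. This partitions the calls into triples.

*Lanes and times.* Arcs into $w_s$ start at $v_s^-$, $v_s$, $h$, or a port $p_{\ell,i}$ with $i\in I_s$. Only the ports are available to a data track. Arcs out of $w_s$ end at a last vertex or at $p_{\ell,j}^+$ with $j\in J_s$. In layers 1 and 2, a data track must take the latter option. These entering and leaving arcs change lanes, so neither begins a run. They, and the preceding arc into the port, are all stamped with the key step.

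From $p_{\ell,j}^+$, the track follows lane $j$ until it visits or skips $p_{\ell+1,j}$. Skipping that port would raise $\rho$ above that of every $w_s$ in layer $\ell+1$. The track thus visits this port, and no other port of that layer, since their $\rho$-values are equal. Set $i_\ell=j$.

The part of the track from $p_{\ell,j}^+$ to $p_{\ell+1,j}$ has at most $L_{\ell,j}-1$ arcs. It has an arc with each stamp $t(c_\ell)+1,\dots,t(c_{\ell+1})$. Key steps are distinct, so (1) follows.

*Straight triples.* A straight triple uses the arcs $p\to w_s$ and $w_s\to p^+$ for a single layer-2 port $p$. By Lemma 3(b), agents move $v_s\to p$ and $p\to w_s$ in step $t(c_2)$. The assigned agent's move $w_s\to v_s$ closes a rotation. ∎

**Lemma 5 (From routings to completions).** Every orderly routing yields a completion. If it has no straight triple, the completion is rotation-free.

*Proof.* For each $i$, the $2^iD$ consecutive corridor agents beginning at $o_i$ walk toward $o_i$. They leave into the $i$th lane, or into the dump at $f_0$ if $i=0$. The last one leaves in step $2^iD-1$, just as the assigned agent enters $o_i$.

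All unassigned agents in lanes and dumps move forward in every step, with the exceptions below. The dumps are long enough for this.

Put $i_0=i_3=*$ for every triple. In the key step of its call $c_\ell$ to station $s$, write $i=i_{\ell-1}$ and $j=i_\ell$. Then:

- the agent at $v_s$ moves to $p_{\ell,i}$;
- the agent at $p_{\ell,j}$ moves to $w_s$;
- the agents on lane $i$ strictly between the triple's hole, specified next, and $p_{\ell,i}$ wait.

We claim that at each time $t\le D-2$ the empty inner vertices are exactly these:

- for each helper hole for $x$ belonging to a step $t'\ge t$, the vertex $t'-t+1$ places before $x$;
- for each triple with $t\le t(c_1)$, the vertex $t(c_1)-t+1$ places before $p_{1,*}$;
- for each triple with $t(c_\ell)<t\le t(c_{\ell+1})$, the vertex $t-t(c_\ell)$ places after $p_{\ell,i_\ell}$.

The claim holds at time 0. Assume it at time $t<D-2$. By (1), all ports are occupied, as are $h$ and all $v_s,w_s$. Regular motion advances every hole by one place, and the outlets refill the first vertices.

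When the assigned agent ends the step at $x\in\{h,v_s\}$, the corresponding helper hole is at $x^-$. Nobody else enters $x$, that helper hole disappears, and a last vertex becomes empty instead. The assigned agent's other actions are regular.

In a key step, the triple's hole is the nearest hole before $p_{\ell,i}$. This follows from the initial placement if $\ell=1$, and from orderliness otherwise. The waiting agents absorb that hole and leave the port free for the agent from $v_s$. Only the agent from $p_{\ell,j}$ enters $w_s$, and the hole reappears at $p_{\ell,j}^+$, which is a last vertex if $\ell=3$. No edge is used in both directions. This proves the claim and shows that no conflict occurs. From time $D-2$ onward, all unassigned agents in lanes move forward, and the assigned agent leaves through $h^+$ without conflict.

Apart from chord moves, a sequence of moves that enters a lane or dump can only continue forward toward the end of a dump. This includes the move $h^+\to f_0$, because the occupant of $f_0$ then enters its dump. The corridor itself has no cycle. A rotation must therefore leave a lane by one chord and return by another. Two chords are used only in key steps, and they close a cycle only if $i=j$. This happens only at the layer-2 call of a straight triple. ∎

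**Theorem 1 (One assigned agent).** There is a fixed graph $G_0$ such that RFC with $n=1$ is NP-complete on subdivisions of $G_0$. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases, even among such instances that have a completion:

(a) some completion has no rotation;

(b) every completion has at least $|V|^{1-\varepsilon}$ rotations.

*Proof.* Take $R=(CKM)^{\lceil1/\varepsilon\rceil}$, with $C$ an integer. The construction takes polynomial time. We have $|V|\le R^{1+\varepsilon}$, and hence $|V|^{1-\varepsilon}\le R$.

By Lemmas 1(a) and 5, a completion always exists, and a rotation-free one exists if $\Phi$ is satisfiable. If $\Phi$ is unsatisfiable, Lemmas 1(b) and 4 give rotations in at least $R$ distinct steps of every completion. ∎

## IV. Single-Step Reduction

The A-path in Theorem 1 is long and revisits vertices. With many assigned agents, hardness already occurs for unique shortest paths, which are the paths that FOCBS stores at its root.

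We use two published results. Directed Hamiltonian cycle is NP-complete for planar digraphs in which every vertex has (indegree, outdegree) equal to $(1,2)$ or $(2,1)$ [16]. A planar graph of maximum degree at most four can be drawn in polynomial time in a grid of polynomial size, with its edges represented by internally disjoint grid paths [17].

**Theorem 2 (One time step).** RFC is NP-complete on obstacle-free four-connected grids with $T=1$ and $b=1$, even when every A-path is the unique shortest path between its endpoints.

*Proof.* Take a digraph as in [16]. Call an arc *forced* if it is the only arc leaving its tail or the only arc entering its head. Every vertex meets a forced arc, and every Hamiltonian cycle contains all forced arcs.

Draw the underlying graph in a grid, first subdividing any parallel edges, and scale the drawing by ten. It becomes an induced subgraph $H$ of a rectangular grid. Each arc is represented by a path $c_0,c_1,\dots$ of length at least ten, numbered in the arc's direction.

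On the path of each forced arc, place an assigned agent that moves $c_2\to c_3$. Choose one forced arc and write its vertices as $\hat c_k$. Leave $\hat c_3$ empty, and add an assigned agent that moves $\hat c_4\to\hat c_5$. Fill the rest of $H$ with unassigned agents. Fill all cells outside $H$ with assigned agents that wait.

Given a Hamiltonian cycle, advance every agent on the corresponding cycle of $H$. This performs all prescribed moves. The cycle contains the hole, so the moves form one chain.

Conversely, consider a rotation-free completion. There is one hole, so all moves form one chain ending at $\hat c_3$. Nobody enters $\hat c_4$, because $\hat c_3$ is empty and entry from $\hat c_5$ would be a swap. The chain therefore starts at $\hat c_4$. Adding $\hat c_3\to\hat c_4$ gives a simple cycle of $H$ that traverses every forced arc forward, and hence visits every original vertex.

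If an arc $(x,y)$ is not forced, then $x$ has outdegree two, so its unique incoming arc is forced. The cycle enters $x$ along that arc and cannot also enter it by traversing $(x,y)$ backward. It is thus a directed Hamiltonian cycle. ∎

**Corollary 1 (Movement cost).** For every fixed $\varepsilon\in(0,1)$, the minimum SMU of a rotation-free completion is NP-hard to approximate within $|V|^{1-\varepsilon}$. This holds for $T=1$ on planar graphs of maximum degree three, even when such a completion is guaranteed to exist.

*Proof.* Keep only $H$ and its agents. Let $N=|V(H)|$ and $L=N^{\lceil3/\varepsilon\rceil}$. To every target other than $\hat c_3$, attach a dead-end path of $L$ vertices. Leave its far end empty and fill the rest with unassigned agents. Pushing the occupant of each such target into its path gives a rotation-free completion.

A Hamiltonian cycle gives one with SMU at most $N$. Conversely, a chain that contains an assigned agent and ends at a new hole costs at least $L$. If SMU is less than $L$, all prescribed moves therefore lie on the chain from $\hat c_4$ to $\hat c_3$. This chain cannot enter a dead end, so it gives a Hamiltonian cycle as before.

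Finally, $|V|\le2NL$ and $L^\varepsilon>2N^2$, so the gap $L/N$ exceeds $|V|^{1-\varepsilon}$. ∎

**Corollary 2 (Failure certificates).** Unless NP = coNP, the absence of a rotation-free completion does not in general have a polynomial-size certificate that can be checked in polynomial time. This holds in the setting of either theorem.

*Proof.* Such certificates would place an NP-complete problem in coNP. ∎

When rotations are allowed, the minimum cut used by FOCBS is such a certificate.

## V. Complexity Classification

We use the theorem of Robertson and Seymour [18]: for fixed $k$, one can decide in polynomial time whether $k$ given terminal pairs in an undirected graph can be joined by vertex-disjoint paths.

**Theorem 3 (Classification).** Let $P\subseteq\{n,m,T,b\}$. If $P$ contains $m$, both $n$ and $b$, or both $n$ and $T$, then RFC is decidable in polynomial time under any constant bounds on the parameters in $P$. Otherwise it is NP-complete even when all parameters in $P$ equal one.

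*Proof.* In the last case, $P\subseteq\{n\}$ or $P\subseteq\{T,b\}$, so Theorem 1 or Theorem 2 applies.

*Bounded $m$.* There are at most $|V|^m$ placements at each time. Whether two consecutive placements give a legal rotation-free step can be checked directly. RFC is then reachability in a graph of polynomial size.

*Bounded $n$ and $b$.* Label the holes, and regard a chain as carrying its hole from its end to its start. A rotation-free step takes the hole positions $(x_1,\dots,x_b)$ to $(y_1,\dots,y_b)$ exactly when there are vertex-disjoint, possibly trivial, paths from $y_i$ to $x_i$ that

- avoid the waiting assigned agents, and
- together traverse every prescribed move of that step in its direction.

Indeed, the chains and the stationary holes give such paths. Conversely, advancing all agents on such paths is a legal step without rotations.

To test this condition, enumerate which path contains each prescribed move and in what order. Cutting the paths at these moves leaves at most $n+b$ disjoint paths with specified endpoints, so [18] applies. There are at most $|V|^b$ hole placements at each time, and RFC again reduces to reachability.

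*Bounded $n$ and $T$.* In a rotation-free completion, call a labeled hole *useful* if one of its chains contains an assigned agent. At most $nT$ holes are useful. Fill all other initial holes with new unassigned agents, and keep only the paths of useful holes. These paths still satisfy the condition above in every step, so the new instance has a rotation-free completion.

Conversely, deleting added agents from a rotation-free completion creates neither conflicts nor rotations. It therefore suffices to try every set of at most $nT$ initial holes, fill the others, and apply the preceding case. ∎

## VI. Conclusion

The polynomial half of the asymmetric decomposition in [2] depends on allowing rotations. If a plan must have an acyclic ADG, routing the unassigned agents around fixed timed paths is NP-complete for one assigned agent, and also for one time step. Unless P = NP, a polynomial-time replacement for the flow oracle must sometimes either miss an executable completion or return one with a rotation. These are worst-case results, and they do not apply to executors that can perform rotations synchronously.

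The single-agent reduction uses exact timing, a walk that revisits vertices, and a graph that contains triangles. We do not settle RFC for one assigned agent on a shortest path, or for one assigned agent on a four-connected grid.
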